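# The Pandora's Box Gittins Index Is Asymptotically Bayesian-optimal in High Dimensions, and Expected Improvement Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pandora's Box Gittins index is an acquisition function whose optimality theory requires independent function values. Yet it performs well under correlated priors, especially in higher dimensions, and even when all evaluations cost the same. We study it under a squared exponential Gaussian process prior in dimension $d$, with $T\le d$ noise-free evaluations. No policy can achieve an expected best value above $\sqrt T$. We prove that the index policy with adaptive decay, started from a small space-filling design, achieves $(1-o(1))\sqrt T$. It is therefore Bayesian-optimal up to a vanishing fraction of its evaluations. In contrast, expected improvement achieves at most $(1-\delta)\sqrt T$ on $\mathbb R^d$, for a universal $\delta>0$. We also show that the Pandora's Box stopping rule stops too early: it earns about 65% of the optimal net utility, and becomes asymptotically optimal when charged about 40% of the true cost.

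## 1 Introduction

Bayesian optimization chooses where to evaluate an expensive function by maximizing an acquisition function. The Bayesian-optimal policy solves an intractable dynamic program, so practical acquisition functions solve simplified problems. Expected improvement (EI) [8] acts as though one evaluation remains. The *Pandora's Box Gittins index (PBGI)* of Xie et al. [16] acts as though the posterior is uncorrelated, in which case Weitzman's theorem [14] gives the optimal policy.

Xie et al. found that the index often matches or beats EI in moderate to high dimensions, even with uniform costs. They suggested that it is close to optimal there because distant points are nearly independent. This leaves two questions. Is the index really near-optimal in high dimensions? And does it have any advantage over EI when costs are uniform?

Earlier guarantees do not settle these questions. Standard regret bounds [3, 12] are uninformative for budgets below the dimension. For correlated boxes, Weitzman's rule gives a constant-factor approximation to the best policy with a fixed opening order [6]. Against fully adaptive policies, Chawla et al. [4] lose a factor logarithmic in the prior's support size. For Gaussian process priors, Xie et al. [17] show that PBGI with its stopping rule is no worse than stopping immediately. On the negative side, EI is known to be suboptimal under heterogeneous costs [1] and in noisy best-arm identification [10]. Neither obstruction is present in our setting.

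We answer both questions affirmatively for the squared exponential prior and budgets $T\le d$. The reason for optimality differs from the one suggested in [16]. Independent boxes would give a best value of at most $\sqrt{2\log T}$, whereas the index reaches $\sqrt T$ by exploiting correlations. Its global maximizer performs a local search that learns one new directional derivative at almost every step.

The effectiveness of local search in high dimensions has been documented by Wu et al. [15], Hvarfner et al. [7], and Papenmeier et al. [9]. Climbing a random function through orthogonal increments also underlies Subag's algorithm for spin glasses [13]. Our results concern unmodified acquisition functions, and identify which of the two searches wastes evaluations.

**Contributions.** We (i) prove that PBGI with adaptive decay matches the fully adaptive optimum with leading constant one, (ii) prove that EI does not, and (iii) determine the correction that makes the Pandora's Box stopping rule asymptotically optimal.

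## 2 High-dimensional Bayesian optimization

Let $f$ be a centered Gaussian process on a closed set $X\subseteq\mathbb R^d$, with kernel
$$k(x,x')=\exp\left(-|x-x'|^2/2\kappa^2\right)$$
and fixed length scale $\kappa$. A policy sequentially chooses $x_1,x_2,\dots$ and observes $f(x_t)$ exactly. Write $f_t^*=\max_{j\le t}f(x_j)$, and let $\mathcal F_t$ contain the first $t$ observations and the policy's random seed.

We consider the two problems of [16], with uniform costs. In the *expected budget-constrained* problem, one maximizes $\mathbb E f^*_\tau$ over policies whose stopping time satisfies $\mathbb E\tau\le T$. In the *cost-per-sample* problem, one maximizes the net utility $\mathbb E(f_\tau^*-c\tau)$.

### 2.1 The posterior and a benchmark

Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, and put $k_x=k(x,\cdot)$. Let $\Pi_t$ project onto the span of $k_{x_1},\dots,k_{x_t}$. The posterior mean and standard deviation are
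$$\mu_t=\sum_{j\le t}Z_jq_j,\qquad \sigma_t(x)=\|(I-\Pi_t)k_x\|,\tag{1}$$
where
$$q_t=\frac{(I-\Pi_{t-1})k_{x_t}}{\sigma_{t-1}(x_t)},\qquad Z_t=\frac{f(x_t)-\mu_{t-1}(x_t)}{\sigma_{t-1}(x_t)}.$$
At a repeated point, we set $q_t=0$ and include an auxiliary standard normal $Z_t$ in $\mathcal F_t$. The nonzero $q_t$ are orthonormal, $q_t$ is $\mathcal F_{t-1}$-measurable, and $Z_t$ is standard normal and independent of $\mathcal F_{t-1}$.

Since $\mu_t$ interpolates the data, $|f_t^*|\le\|\mu_t\|$. Wald's identity gives the elementary bound
$$\mathbb E f_\tau^*\le\sqrt{\mathbb E\tau}.\tag{2}$$
The optimal values of our two problems are therefore at most $\sqrt T$ and $1/(4c)$.

### 2.2 The index and expected improvement

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define
$$h(u)=\mathbb E(Z-u)_+,\qquad \zeta(u)=\phi(u)/\Phi(-u),\qquad \mathrm{EI}_t(x;g)=\mathbb E\big[(f(x)-g)_+\mid\mathcal F_t\big].$$
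At *price* $\lambda>0$, the index $\alpha_t(x)$ is the solution $g$ of $\mathrm{EI}_t(x;g)=\lambda$. Equivalently,
$$\alpha_t=\mu_t+b_\lambda(\sigma_t),\qquad b_\lambda(\sigma)=\sigma u\ \text{ where }\ h(u)=\lambda/\sigma,\tag{3}$$
with $b_\lambda(0)=-\lambda$. Differentiation gives $b_\lambda'(\sigma)=\zeta(u)$, so $b_\lambda$ is increasing and convex.

The *Pandora's Box stopping rule* triggers when $\sup_x\alpha_t(x)\le f_t^*$, or equivalently when $\sup_x\mathrm{EI}_t(x;f_t^*)\le\lambda$. The adaptive-decay policy *PBGI-D* [16] evaluates a maximizer of the index, and divides the price by a fixed $\beta>1$ after each trigger.

EI evaluates a maximizer of $\mathrm{EI}_t(\cdot\,;f_t^*)$. These are exactly the maximizers of the index at price
$$\lambda_t^{\mathrm{EI}}=\max_x\mathrm{EI}_t(x;f_t^*).\tag{4}$$
The two policies thus differ only in their prices. We allow arbitrary tie-breaking, and an arbitrary action if no maximizer exists. Our question becomes: *which of these pricing rules attains the benchmark (2)?*

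## 3 Asymptotic optimality of the index

### 3.1 The index attains the benchmark

We work in the following regime.

**Assumption A.** We have $T\to\infty$ and $d\ge T$. The first $n$ evaluations form a fixed design, where $n\to\infty$ and $n=o(T)$. The design points have pairwise distances at least $\kappa T^{1/4}$, and $X$ contains an $\ell^\infty$-ball of fixed radius around each.

The design may grow arbitrarily slowly, and it counts toward the budget. For both $X=[0,1]^d$ and $X=\mathbb R^d$, independent uniform points in $[1/4,3/4]^d$ qualify with probability tending to one.

**Theorem 1.** *Under Assumption A, maximize the index after the initial design, using either of the following prices.*

1. *The PBGI-D prices, with any fixed $\beta>1$ and $\lambda_0\in[1/\log n,\ \beta/\log n]$.*
2. *Any adapted prices satisfying $(f_t^*)^{-K}\le\lambda_t\le0.2/f_t^*$ whenever $f_t^*\ge5$, for a fixed $K\ge2$.*

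*There is a universal $a>0$ such that, with probability tending to one,*
$$f_t^*>0\quad\text{and}\quad (f_t^*)^2\ge t-n-O(t^{1-a})\qquad\text{for all }n<t\le T.$$
*In particular, $\mathbb E f_T^*=(1-o(1))\sqrt T$.*

PBGI-D therefore matches, under a hard budget, the best policy that need only respect the budget in expectation. It does so without being told the horizon.

**Why it works.** After the initial design, the relevant part of the posterior mean is close to a single bump of large height $y$, with maximizer $\hat x_t$. The index selects a nearby point $x_{t+1}$. Let $z$ be the slope of $b_\lambda$ at that point's standard deviation. We will show that
$$\hat x_{t+1}\approx\left(1-\frac{Z_{t+1}}z\right)\hat x_t+\frac{Z_{t+1}}z\,x_{t+1}.$$
The value at $x_{t+1}$ is known exactly, so the uncertainty at the top of the bump is multiplied by at most about $|1-Z_{t+1}/z|$. For $z\ge1$, this factor has a negative expected logarithm. The height of the bump thus stays accurately known, although the policy never evaluates its top. Almost every evaluation is spent on a new slope, and adds $Z_{t+1}^2$ to $y^2$.

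### 3.2 Expected improvement does not

**Theorem 2.** *There are universal constants $\delta>0$ and $T_0$ with the following property. Let $X=\mathbb R^d$ and $d\ge T\ge T_0$. Every policy that follows EI during the second half of its $T$ evaluations satisfies*
$$\mathbb E f_T^*\le(1-\delta)\sqrt T.$$

The first half is unrestricted, so no initial design of size at most $T/2$ removes the gap. The theorem also covers LogEI and, under uniform costs, expected improvement per unit cost, since these have the same maximizers. The proof rests on a necessary condition for optimality.

**Proposition 3.** *Suppose a sequence of policies satisfies $\mathbb E f_T^*\ge(1-o(1))\sqrt T$. Let $D_T$ be the dimension of the affine hull of $x_1,\dots,x_T$. Then $D_T/T\to1$ in probability.*

An optimal policy must therefore enter a new dimension at almost every step, while gaining $1/(2y)$ per step on average. We show that an EI step which enters a new dimension gains at most about $0.45/y$ in expectation.

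Intuitively, EI raises its price (4) whenever the best observation lags behind the posterior mean. It then spends an evaluation collecting an improvement it has already predicted. The price of PBGI-D never rises.

### 3.3 When to stop

Define
$$\varepsilon_0=\max_{s>0}\,s\,h(s/2)\approx0.2025.$$
The maximum is at $s=2u$, where $u\approx0.612$ is the unique solution of $\zeta(u)=2u$. The same constant is the classical progress rate of the $(1+1)$ evolution strategy on the sphere model [11].

**Theorem 4.** *Fix $\gamma>0$, let $c\to0$, and let Assumption A hold with $T=\lceil(\gamma c)^{-2}\rceil$. Run PBGI-D as in Theorem 1, with $\lambda_0/(\gamma c)$ an integer power of $\beta$. Stop at the first trigger at price $\gamma c$, or after $T$ evaluations. The expected net utility is*
$$\frac1c\left(\frac{\varepsilon_0}\gamma-\frac{\varepsilon_0^2}{\gamma^2}+o(1)\right).$$

The stopping rule of [16, 17] charges the true cost, so $\gamma=1$. It earns a fraction $4\varepsilon_0(1-\varepsilon_0)\approx0.646$ of $1/(4c)$. Taking $\gamma=2\varepsilon_0\approx0.405$ earns $(1-o(1))/(4c)$, which is asymptotically Bayesian-optimal.

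Proofs of all these results are in Appendix A.

## 4 Conclusion

An index derived for independent boxes is asymptotically optimal in a problem where nearly all the attainable value comes from correlations. In the same problem, expected improvement is strictly worse.

Our results assume the squared exponential kernel, uniform costs, exact observations, and exact acquisition maximization. Theorem 2 is proved on $\mathbb R^d$, and its constant is not explicit. We do not treat the Matérn kernels or budgets $T>d$ used in the experiments of [16]. By Proposition 3, the benchmark $\sqrt T$ is itself unattainable once $T/d$ stays above a constant greater than one.

## A Theory and calculations

We rescale space so that $\kappa=1$. The positive constants $C,c_1$ may change between lines and do not depend on $d$ or $T$.

### A.1 Preliminary results

For $F\in H$, both $|F|$ and $|\nabla F|$ are at most $\|F\|$. Its second and third derivatives have operator norm at most $C\|F\|$. The function $\sigma_t$ is $1$-Lipschitz with values in $[0,1]$. Moreover, $|q_{t+1}|\le\sigma_t$, and $q_{t+1}(x_{t+1})=\sigma_t(x_{t+1})$.

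The function $\zeta$ is increasing, while $\zeta(u)-u=h(u)/\Phi(-u)$ is decreasing. Since $\zeta(u)\le1+u_+$, and $h(u)\le e^{-u^2/2}$ for $u\ge0$, we have
$$b_\lambda'(\sigma)^2\le C\log(2+\sigma/\lambda).\tag{5}$$

Call a unit vector $e$ *fresh at $x$* if it is orthogonal to $x-x_j$ for every evaluated point $x_j$. One exists whenever fewer than $d$ points have been evaluated. With $\rho=\exp(-r^2/2)$, we have $\Pi_tk_{x+re}=\rho\,\Pi_tk_x$. Hence
$$\mu_t(x+re)=\rho\,\mu_t(x),\qquad \sigma_t(x+re)^2=1-\rho^2\big(1-\sigma_t(x)^2\big).\tag{6}$$

**Lemma 5.** *Let $1\le t<d$, and let $x=x_{t+1}$ be an interior maximizer of the index with $\sigma=\sigma_t(x)>0$. Put $z=b_\lambda'(\sigma)$. Then $x$ maximizes $\mu_t+zq_{t+1}$ over $X$, and*
$$\mu_t(x)\,\sigma\ge z(1-\sigma^2).\tag{7}$$
*Equality holds if $x$ is outside the affine hull of $x_1,\dots,x_t$.*

*Proof.* Convexity gives $\alpha_t\ge\mu_t+b_\lambda(\sigma)+z(q_{t+1}-\sigma)$, with equality at $x$. This proves the first claim.

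By (6), the function $\rho\mu_t(x)+b_\lambda\big(\sqrt{1-\rho^2(1-\sigma^2)}\big)$ has a local maximum over $\rho\le1$ at $\rho=1$. Its derivative there is nonnegative, which is (7). If $x$ is outside the affine hull, moving orthogonally toward the hull realizes values $\rho>1$ as well, so the derivative vanishes. ∎

**Lemma 6.** *There is a universal $c_0>0$ such that, if $F=Mk_{\bar x}+R$ with $M>0$ and $\|R\|\le c_0M$, then $F$ has a unique maximizer $\hat x$ on $\mathbb R^d$, and*
$$c_1M\min(|x-\hat x|^2,1)\le F(\hat x)-F(x)\le CM|x-\hat x|^2.$$

*Proof.* On $|x-\bar x|\le1/2$ we have $\nabla^2k_{\bar x}\preceq-\frac34e^{-1/8}I$, so $\nabla^2F\preceq-MI/2$ for small $c_0$. On $|x-\bar x|\ge1/4$ we have $F(x)\le M(e^{-1/32}+c_0)\le F(\bar x)-c_1M$. These give uniqueness and the lower bound. The upper bound follows from $\|\nabla^2F\|\le CM$. ∎

**Lemma 7.** *There is a $p\in(0,1/2]$ such that $\mathbb E|1-Z/z|^p\le1-c_1/z^2$ for all $z\ge1$.*

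*Proof.* As $z\to\infty$, Taylor expansion on $|Z|\le z/2$ gives $\mathbb E|1-Z/z|^{1/2}=1-(1+o(1))/(8z^2)$. By Jensen's inequality, the claim holds for each $p\le1/2$ on an interval $[z_0,\infty)$ independent of $p$.

Next, $\mathbb E|1-Z^2|=4\phi(1)<0.97$. Convexity gives $\mathbb E|1-Z^2/z^2|\le1-0.03/z^2$ for $z\ge1$. By symmetry and Jensen's inequality,
$$\mathbb E\log|1-Z/z|=\tfrac12\mathbb E\log|1-Z^2/z^2|\le-0.015/z^2.$$
Uniformly on $[1,z_0]$, we have $\mathbb E|1-Z/z|^p=1+p\,\mathbb E\log|1-Z/z|+O(p^2)$. Take $p$ small. ∎

### A.2 One step of the index policy

In this subsection and the next, $t$ counts evaluations *after* the initial design. We use $\iota$ for an error of size $O(T^{-10})$.

Let $\xi$ be the best design point, let $w=f(\xi)$, and let $w_2$ be the second-best design value. The design's covariance matrix differs from the identity by a superpolynomially small amount. Its values are therefore within total variation $o(1)$ of independent normals. In particular, $w^2-w_2^2$ converges in law to an exponential variable. With probability tending to one,
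$$w^2\ge\log n,\qquad w_2\ge0,\qquad w^2-w_2^2\ge1/\log w,$$
and all design values have magnitude at most $2\sqrt{\log n}$. We condition on such values.

Remove the other design points' contribution by setting
$$\bar\mu_t=wk_\xi+\sum_{j=1}^tZ_jq_j.$$
The difference $\mu_t-\bar\mu_t$ is a fixed combination of the kernels at the design points, with coefficients $O(T)$. It vanishes at $\xi$. Hence it and its gradient are $O(T^{-10})$ on the Voronoi cell $V$ of $\xi$.

Let $\hat x_t$ maximize $\bar\mu_t$ over $\mathbb R^d$, and put
$$y_t=\bar\mu_t(\hat x_t),\quad R_t=\bar\mu_t-y_tk_{\hat x_t},\quad \omega_t=y_t\sigma_t(\hat x_t),\quad N_t=w^2+t,\quad L_t=\log N_t.$$
We have $y_t\ge\bar\mu_t(\xi)=w$. As long as no point has been repeated,
$$\|R_t\|^2=w^2+\sum_{j\le t}Z_j^2-y_t^2.\tag{8}$$

Fix $\eta\in(0,0.01]$ and set $a=p/6$. Let $r_0$ be the radius in Assumption A, and take $K=2$ for PBGI-D. Let $\tau$ be the first time that one of the following conditions fails.

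- **(R0)** $|\sum_{j\le t}Z_j^2-t|\le N_t^{2/3}$, $\;w^2-w_2^2+\sum_{j\le t}Z_j^2\ge(1+t)/\log w$, and $|Z_t|\le L_{t-1}$ if $t\ge1$.
- **(R1)** $\omega_t\le5L_t$.
- **(R2)** $\|R_t\|^2\le(1+t)N_t^{-a}$.
- **(R3)** $|\hat x_t-\xi|\le T^{1/4}/4$ and $\|\hat x_t-\xi\|_\infty\le r_0/2$.
- **(R4)** $y_t^{-K-1}\le\lambda_t\le(\varepsilon_0+\eta)/y_t$.

They all hold at $t=0$, where $R_0=0$ and $\omega_0=0$. The next lemma shows inductively that no point is repeated through time $\tau$. Thus (8) applies, and $y_t^2=(1+o(1))N_t$ for $t<\tau$. All $o(1)$ terms are uniform in $t$, and $\tilde O$ hides fixed powers of $L_t$.

**Lemma 8.** *Let $t<\min(\tau,T-n)$. Drop the subscript $t$, use primes for time $t+1$, and write $Z=Z_{t+1}$. The index has a maximizer. Every maximizer $x=x_{t+1}$ satisfies*
$$|x-\hat x|=O(L/y),\qquad \sigma(x)>0,\qquad z:=b_\lambda'(\sigma(x))\in[1,L].$$
*If $|Z|\le L$, then:*

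- *(a) $\hat x'=\hat x+Zv+\tilde O(y^{-2})$, where $v$ is known at time $t$ and $|v|\le2/y$. Also $|y'-y|=\tilde O(1/y)$.*
- *(b) $\|R'\|^2\le\|R\|^2+\tilde O(\omega+1/y)$.*
- *(c) $\omega'\le\min\{|1-Z/z|\,\omega,\ 2|Z-z|\}+\tilde O(1/y)$.*
- *(d) $y'-f(x)\le\big(C(Z-z)^2+o(1)\big)/y$.*

*Proof. Part I: locating the maximizer.* By (5) and (R4), $b=b_\lambda$ is $L$-Lipschitz on $[0,1]$. By (R3), $X\cap V$ contains a ball of fixed radius about $\hat x$. If $x\in X\cap V$ and $\alpha(x)\ge\alpha(\hat x)$, Lemma 6 gives
$$c_1y\min(|x-\hat x|^2,1)\le L\min(|x-\hat x|,1)+\iota.$$
Hence $|x-\hat x|=O(L/y)$, and the maximum over $X\cap V$ is attained.

Suppose some $x\notin V$ has an index at least this large. Let $\xi_j$ be its nearest design point, and write $k(x,\xi_j)=\cos\theta$ with $\theta\in[0,\pi/2]$. The vector $k_x-\cos\theta\,k_{\xi_j}$ has norm $\sin\theta$ and is orthogonal to $k_{\xi_j}$. Its inner products with $k_{\hat x}$ and the other design kernels are superpolynomially small. Pairing it with $\mu$, and using $\sigma(x)\le\sin\theta$, gives
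$$\alpha(x)\le w_2\cos\theta+\|R\|\sin\theta+b(\sin\theta)+\iota.$$
Since $\alpha(\hat x)\ge y+b(0)-\iota$ and $w_2\le y$, this forces $\theta=O((\|R\|+L)/y)=o(1)$.

A fresh step from $\hat x$ with $\rho=\cos\theta$ therefore stays in $X\cap V$. By (6), its index is at least $y\cos\theta+b(\sin\theta)-\iota$. It follows that $(y-w_2)\cos\theta\le\|R\|\sin\theta+\iota$. By (R2),
$$y^2-w_2^2\le C\|R\|(\|R\|+L)+y\iota=o\big((1+t)/\log w\big).$$
This contradicts (8), (R0), and (R2). All maximizers are therefore within $O(L/y)$ of $\hat x$.

*Part II: the slope is at least one.* Put $\varepsilon=\lambda y\le0.22$ and $S=y\sigma(x)=O(L)$. Note that $yb_\lambda(\sigma)=b_\varepsilon(y\sigma)$. Comparison with a fresh step of length $1.2/y$ from $\hat x$ gives
$$b_\varepsilon(S)\ge b_\varepsilon(1.2)-0.72-o(1).$$
Since $1.2\,h(0.54)>0.22$, we have $b_{0.22}(1.2)>0.648$. Also $\partial_\varepsilon b_\varepsilon\le-1$. Consequently $b_\varepsilon(S)\ge0.14-\varepsilon$, and so $S>0$.

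Let $u$ solve $Sh(u)=\varepsilon$. Then $Sh(-u)=b_\varepsilon(S)+\varepsilon\ge0.14$, so $h(-u)/h(u)>0.6$. This ratio is increasing, and is below $0.5$ at $u=-0.31$. Thus $u>-0.31$.

Lemma 5 and $\mu(x)\le y+\iota$ give
$$S\ge z\big(1-\tilde O(y^{-2})\big).\tag{9}$$
If $|u|\le0.31$, then
$$\varepsilon\ge(1-o(1))\,\zeta(u)h(u)=(1-o(1))\,\phi(u)(\zeta(u)-u)\ge(1-o(1))\cdot0.38\cdot0.69,$$
which exceeds $0.22$. Hence $u>0.31$ and $z>\zeta(0.31)>1$.

*Part III: the update.* Write $q=q_{t+1}$, and set
$$A=-\nabla^2\bar\mu(\hat x)=y(I+o(1)),\qquad v=A^{-1}\nabla q(\hat x).$$
The point $\hat x'$ maximizes $\bar\mu+Zq$, so Lemma 6 places it within $O(L/y)$ of $\hat x$. The point $x$ maximizes $\mu+zq$ by Lemma 5. Expanding both stationarity equations at $\hat x$ gives
$$x=\hat x+zv+\tilde O(y^{-2}),\qquad \hat x'=\hat x+Zv+\tilde O(y^{-2}).\tag{10}$$

Put $Q=yq(\hat x)$ and $\chi=y\langle\nabla q(\hat x),v\rangle$, so that $|Q|\le\omega$ and $0\le\chi\le2$. Taylor expansion gives
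$$S=yq(x)=Q+z\chi+\tilde O(1/y),\qquad y'^2=y^2+2ZQ+Z^2\chi+\tilde O(1/y).$$
This completes (a). By (9) and $z\ge1$, we have $\chi\ge1-\omega-\tilde O(1/y)$. Substituting into (8) proves (b).

Equation (10) also gives, in the norm of $H$,
$$k_{\hat x'}=(1-Z/z)\,k_{\hat x}+(Z/z)\,k_x+\tilde O(y^{-2}).$$
Applying $I-\Pi_{t+1}$ removes $k_x$ and proves the first bound in (c). The second follows from $\sigma'(\hat x')\le|\hat x'-x|$. Finally, $f(x)=\bar\mu'(x)+\iota$, so the upper bound in Lemma 6 proves (d). ∎

We also need to know when the stopping rule triggers.

**Lemma 9.** *There is an $\eta_1>0$, depending only on $\eta$, such that the following hold for $t<\min(\tau,T-n)$.*

- *(i) If $\lambda_ty_t\le\varepsilon_0-\eta$, the rule does not trigger.*
- *(ii) If $\lambda_ty_t\ge\varepsilon_0+\eta/2$ and the preceding step had $|Z-z|\le\eta_1$, the rule triggers.*

*Proof.* All evaluations after the design lie in $V$, so $f_t^*\le y_t+\iota$. For fixed $s$, a fresh step of length $s/y_t$ from $\hat x_t$ has expected improvement at least $(sh(s/2)-o(1))/y_t$. This proves (i).

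For (ii), let $x$ maximize the index and put $s=y_t|x-\hat x_t|$. Lemma 8(c,d), applied to the preceding step, gives
$$y_t(\mu_t(x)-f_t^*)\le-(1-o(1))s^2/2+C\eta_1^2+o(1),\qquad y_t\sigma_t(x)\le s+2\eta_1+o(1).$$
Hence $y_t\,\mathrm{EI}_t(x;f_t^*)\le\varepsilon_0+C\eta_1+o(1)$. For small $\eta_1$ this is below $\lambda_ty_t$, so $\alpha_t(x)\le f_t^*$. ∎

### A.3 Proofs of Theorems 1 and 4

**Lemma 10.** *With probability tending to one, (R0)–(R4) hold for all $t\le T-n$.*

*Proof.* We bound the probability that each condition fails at time $\tau$, assuming the conditions listed before it hold at that time.

*Conditions (R0) and (R1).* Gaussian and chi-squared tail bounds, summed over $t$, handle the first and last parts of (R0). For the middle part, $\inf_{t\ge1}(1+t)^{-1}\sum_{j\le t}Z_j^2$ is an almost surely positive variable with a fixed law. Given (R0), Lemma 8(c) implies (R1).

*Condition (R2).* Put $e_t=\mathbb E[\omega_t^p;\,t<\tau]$. Lemmas 7 and 8(c) give
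$$e_0=0,\qquad e_{t+1}\le(1-c_1/L_t^2)\,e_t+\tilde O(N_t^{-p/2}).$$
For large $w$, induction yields $e_t\le N_t^{-p/3}$. By (R1), $\mathbb E[\omega_t;\,t<\tau]=\tilde O(N_t^{-p/3})$.

The function $(1+t)N_t^{-a}$ is increasing. By Lemma 8(b), failure of (R2) therefore implies
$$\sum_{t<\tau}\frac{N_t^a}{1+t}\,\tilde O\big(\omega_t+N_t^{-1/2}\big)>1.$$
The left side has expectation at most $\sum_t\tilde O(N_t^{-p/6})/(1+t)=o(1)$.

*Condition (R3).* In Lemma 8(a), the terms $Zv$ form a martingale with second moment $O(\log T)$. The errors sum to at most a power of $\log T$. Doob's inequality gives the Euclidean bound.

For the $\ell^\infty$ bound, divide time into blocks over which $N_t$ doubles, up to rounding. Let $j$ start a block and let $t\le\tau$ lie in it. Since $\langle\bar\mu_t,\bar\mu_j\rangle=\|\bar\mu_j\|^2$, conditions (R0) and (R2) give $k(\hat x_t,\hat x_j)\ge1/2$. Computing $\nabla\bar\mu_t(\hat x_j)$ in two ways gives
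$$y_t\,k(\hat x_t,\hat x_j)(\hat x_t-\hat x_j)+\nabla R_t(\hat x_j)=\sum_{j<i\le t}Z_i\nabla q_i(\hat x_j).$$

By Bessel's inequality, each coordinate of the right side has predictable quadratic variation at most $1$. These variations sum to $O(N_j)$ over all coordinates. The Burkholder–Davis–Gundy inequality [5] bounds the expected fourth power of a coordinate's running maximum by a constant times its expected squared variation.

Summing over coordinates, the right side has $\ell^\infty$ norm at most $N_j^{3/8}$ throughout the block, except with probability $O(N_j^{-1/2})$. In that case,
$$\|\hat x_t-\hat x_j\|_\infty=O\big(N_j^{-1/8}+N_j^{-a/2}\big).$$
The displacements and failure probabilities both sum to $o(1)$ over the blocks.

*Condition (R4).* For the second class of prices, this follows from $(1-o(1))y_t\le f_t^*\le y_t+\iota$.

For PBGI-D, the initial price is at least $w^{-2}$. By Lemma 9(i), a decay at time $j$ leaves a price of at least $(\varepsilon_0-\eta)/(\beta y_j)$. Since $y_t\ge(1-o(1))y_j$ for $t\ge j$, the lower bound holds.

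Suppose the upper bound fails at $\tau=t$, and put $\ell=\lfloor N_t^{1/2}\rfloor$. By Lemma 8(a), $y_j=(1+o(1))y_t$ during the preceding $\ell$ steps. Prices never increase, so $\lambda_jy_j\ge\varepsilon_0+\eta/2$ throughout this window. In particular $t>\ell$, because $\lambda_0w=o(1)$. No trigger occurred in the window, since it would imply $\lambda_ty_t\le(1+o(1))(\varepsilon_0+\eta)/\beta$.

By Lemma 9(ii), we therefore had $|Z-z|>\eta_1$ at $\ell-1$ consecutive steps. At each of them, $\sigma_j(x_{j+1})/\lambda_j=O(L_j)$, so (5) gives $z^2=O(\log L_j)$. The event $|Z-z|\le\eta_1$ thus had conditional probability at least $L_t^{-C}$ each time. The failure probability is at most
$$\sum_t\exp\big(-c_1N_t^{1/2}L_t^{-C}\big)=o(1).\qquad ∎$$

*Proof of Theorem 1.* On the event of Lemma 10, equation (8) gives $y_t^2\ge N_t-O(N_t^{1-a})$. Lemma 8(d) gives $f_t^*\ge y_t-\tilde O(1/y_t)$. Since $t\le N_t\le t+n$, restoring the original clock proves the first claim.

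Outside this event, the final value is at least the first design value, whose negative part has bounded expectation. Together with (2), this proves the second claim. ∎

*Proof of Theorem 4.* Consider the unstopped policy on the event of Lemma 10. Its final height is $(1+o(1))/(\gamma c)$, so by (R4) its final price is below $\gamma c$. A trigger at price $\gamma c$ must therefore have occurred.

At that time, Lemma 9(i) and (R4) give $|\gamma cy_t-\varepsilon_0|\le\eta$. The best value is $y_t+o(1)$, and the number of evaluations is $y_t^2+o(T)$. The net utility is thus $y_t-cy_t^2+o(1/c)$.

The exceptional event contributes $o(1/c)$ by Cauchy–Schwarz, since the absolute net utility is at most $cT$ plus the norm of the final posterior mean. Let $\eta\to0$. ∎

### A.4 Proofs of Proposition 3 and Theorem 2

We now count all evaluations again. Suppose $\mathbb E f_T^*\ge(1-o(1))\sqrt T$, and let $x^*$ be the best evaluated point. Then
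$$\mathbb E\|\mu_T-\sqrt T\,k_{x^*}\|^2=\mathbb E\|\mu_T\|^2-2\sqrt T\,\mathbb E f_T^*+T=o(T).\tag{11}$$
Also $\mathbb E\|\mu_T\|^2\ge(1-o(1))T$, so
$$\mathbb E\sum_{t\le T}Z_t^2\,\mathbf 1\{q_t=0\}=o(T).\tag{12}$$

*Proof of Proposition 3.* We use coordinates adapted to the search, a device also used in [2]. Apply Gram–Schmidt successively to the vectors $x_t-x_1$. This places an isometric copy of the evaluated points in the first $D_T$ coordinates of $\mathbb R^T$. Defining $q_t$ and $\mu_t$ from this copy preserves predictability, orthonormality, (11), and (12).

Fix $\theta\in(0,1/4)$, and put $m=\lfloor\theta T\rfloor$ and $D=\lfloor(1-3\theta)T\rfloor$. We have $\langle\mu_m,\mu_T\rangle=\|\mu_m\|^2=(\theta+o_P(1))T$. By (11), with probability tending to one, $\|\mu_m\|\le\sqrt T$ and $x^*$ belongs to
$$U=\{x:\mu_m(x)\ge\theta\sqrt T/2\}.$$

Suppose $\|\mu_m\|\le\sqrt T$, and take $J$ points of $U$ with pairwise kernel values at most $\theta^2/8$. Pairing the sum of their kernels with $\mu_m$ gives $J^2\theta^2/4\le J+J^2\theta^2/8$. Thus $J\le8/\theta^2$. A maximal such family covers $U$ by $C_\theta$ balls of radius $C_\theta$. For $r\in(0,1)$, the set $U\cap\mathbb R^D$ therefore has an $r$-net of size at most $(C_\theta/r)^D$, determined by $\mathcal F_m$.

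Suppose $D_T\le D$. By (11), (12), and Bessel's inequality, outside an event of vanishing probability some net point $x$ satisfies
$$\sum_{m<t\le T}\big(Z_t-\sqrt T\,q_t(x)\big)^2\le5r^2T.\tag{13}$$
For every real $g$, we have $\mathbb E\exp(-(Z-g)^2/2r^2)\le r$. Since $q_t(x)$ is predictable, Markov's inequality bounds the conditional probability of (13) by $e^{5T/2}r^{T-m}$ for each net point.

The union bound is at most $(C_\theta r^{2\theta})^T$, which tends to zero for small fixed $r$. Hence $\mathbb P(D_T\le D)\to0$. Let $\theta\to0$. ∎

*Proof of Theorem 2.* If the theorem fails, there is a sequence of such policies with $T\to\infty$ and $\mathbb E f_T^*\ge(1-o(1))\sqrt T$.

Fix a small $\eta>0$ and put $t_0=\lceil(1-\eta)T\rceil$. Let $\tau$ now be the first $t\ge t_0$ at which
$$\inf_x\|\mu_t-\sqrt T\,k_x\|>2\sqrt{\eta T}\qquad\text{or}\qquad|Z_t|>\log T.$$
By (1) and (11), $\mathbb P(\tau\le T)\to0$. For $t_0\le t<\tau$, Lemma 6 applies to $\mu_t$. Denote its maximizer by $\hat x_t$ and its maximum by $y_t$, so that $|y_t/\sqrt T-1|\le2\sqrt\eta$.

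For $t_0\le t<\min(\tau,T)$, EI has a maximizer. Indeed, it tends to $h(f_t^*)$ at infinity, and by (6) a sufficiently long fresh step from $\hat x_t$ exceeds this limit. Write $\lambda_t$ for its maximum. A fresh step of length $T^{-1/2}$ shows that $\lambda_t\ge c_1/\sqrt T$. By (4), $x_{t+1}$ maximizes the index at price $\lambda_t$.

*Part I: a few steps cannot contribute much.* Put
$$r_t=\sqrt T\,|x_t-\hat x_t|,\qquad s_t=\sqrt T\,|x_{t+1}-\hat x_t|.$$
Let $\sigma=\sigma_t(x_{t+1})\le(r_t+s_t)/\sqrt T$ and $z=b_{\lambda_t}'(\sigma)$, with $z=0$ if $\sigma=0$. Comparing the indices of $x_{t+1}$ and $\hat x_t$, and using convexity, gives
$$y_t-\mu_t(x_{t+1})\le z\min(|x_{t+1}-\hat x_t|,1).\tag{14}$$

By (5), $z=O(\sqrt{\log T})$, so Lemma 6 implies $s_t\le Cz$. A second use of (5) gives $s_t^2\le C\log(2+r_t+s_t)$, and hence $s_t\le r_t/2+C$.

When $t+1<\tau$, Lemma 6 also gives $\sqrt T\,|\hat x_{t+1}-\hat x_t|\le C|Z_{t+1}|$. Thus, before $\tau$,
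$$r_{t_0+1}=O(\log T),\qquad r_{t+1}\le r_t/2+C(1+|Z_{t+1}|).$$
Writing $I=\{t:t_0<t<\min(\tau,T)\}$, we obtain $\mathbb E\sum_{t\in I}(1+r_t)^4=O(T)$.

Since $f_t^*\ge\mu_t(x_t)$, we have $\lambda_t\le y_t-f_t^*+\sigma\le C(1+r_t)^2/\sqrt T$. Therefore
$$\mathbb E\sum_{t\in I}\lambda_t^2=O(1).$$
By Proposition 3, the expected number of evaluations in the affine hull of their predecessors is $o(T)$. By Cauchy–Schwarz, these contribute $o(\sqrt T)$ to $\mathbb E\sum_{t\in I}\lambda_t$.

*Part II: the other steps are too slow.* We first show that
$$\zeta(u)h(u)\le\frac1\pi+\frac18<0.45\qquad\text{for all }u.\tag{15}$$
The left side equals $\phi(u)(\zeta(u)-u)$, which is at most $1/\pi$ for $u\ge0$. For $u<0$, it is at most $2\phi(u)^2+|u|\phi(u)$. Using $e^{-u^2}\le1/(1+u^2)$ and setting $s=|u|/\sqrt{1+u^2}$, this is at most
$$\frac{1-s^2}\pi+\frac s{\sqrt{2\pi}}\le\frac1\pi+\frac18.$$

Suppose $x_{t+1}$ is outside the affine hull of its predecessors. Then $\sigma>0$, and (7) is an equality. With $h(u)=\lambda_t/\sigma$, equations (14) and (15) give
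$$\lambda_t=\frac{\zeta(u)h(u)(1-\sigma^2)}{\mu_t(x_{t+1})}\le\frac{0.45}{(1-3\sqrt\eta)\sqrt T}.$$

Since $\lambda_t$ is the conditional expected increase of $f_t^*$, the two parts yield
$$\mathbb E\sum_{t\in I}(f_{t+1}^*-f_t^*)\le\left(\frac{0.45\,\eta}{1-3\sqrt\eta}+o(1)\right)\sqrt T.\tag{16}$$

The sum on the left is nonnegative. With probability tending to one, it equals
$$f_T^*-f_{t_0+1}^*\ \ge\ f_T^*-\|\mu_{t_0+1}\|\ \ge\ \big(1-\sqrt{1-\eta}-o(1)\big)\sqrt T.$$
Its expectation is therefore at least $(\eta/2-o(1))\sqrt T$. This contradicts (16) for sufficiently small $\eta$. ∎
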